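# How Near-Optimal Is the Optimal Chernoff Bound? Three Regimes for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning with the Chernoff functional minimizes an upper bound on the probability of a large total cost. We ask how far below the optimized bound that probability can be pushed by a policy that watches its accumulated cost. For ergodic Markov decision processes with horizon $h$, the answer depends on the number of global minima in the non-convex search over the exponential utility parameter. Under a condition on ties, the best failure probability is of order $h^{-1/2}$ times the bound when there is one minimum, and $h^{-3/2}$ times the bound when there are two. With three or more minima, and no condition on ties, the factor is $\exp(-(\kappa+o(1))h^{1/3})$, where $\kappa>0$ comes from an explicit convex program. The lower bounds hold for all history-dependent policies, and the upper bounds are attained by switching between exponential utility policies. All three regimes already occur when choosing stakes on a favorable coin.

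## 1 Introduction

A planner who fears a large total cost would like to minimize the probability of incurring it. In a Markov decision process (MDP) this generally requires remembering the cost paid so far. Moldovan and Abbeel [1] proposed minimizing a Chernoff bound on the probability instead. Their objective reduces to exponential utility planning together with a search over one scalar. That search is not convex, and its solution can jump from one phase to another as the risk level varies.

The non-convexity has been treated as a computational obstacle. We show that it also determines the quality of the bound. When several values of the scalar tie, an adaptive policy can combine the corresponding phases and do much better than any one of them.

Consider a gambler who must bet $h$ times on a coin that favors her with probability $q>1/2$, and who only wants to finish ahead. The optimal Chernoff bound on her failure probability is $(2\sqrt{q(1-q)})^h$, whichever positive stakes are allowed. If the stake is always 1, the true probability is of order $h^{-1/2}$ times this bound. If she may stake 1 or 2 in each round, the best factor is $h^{-3/2}$. If she may stake 1, 2 or 3, it is $\exp(-\Theta(h^{1/3}))$. Adding finitely many further stakes can change the constant, but never the exponent $1/3$.

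The Chernoff functional is also known as entropic value at risk [2], and its planning theory has been extended to discounted and total-reward problems [3, 4]. Marthe et al. [5] select among exponential utility policies to reduce threshold probabilities, and observe numerically that the history-dependent optimum can be considerably better. Without control, the factor $h^{-1/2}$ is due to Bahadur and Rao [6]; see [7] for Markov chains. With control, the results we know concern the exponential rate. They include dualities with risk-sensitive control in portfolio models [8, 9], and Hayashi's theorem that adaptivity does not improve error exponents in channel discrimination [10], which is a one-state analogue of our problem. To our knowledge, the subexponential factor under optimal control has not been determined, and its dependence on the number of phases has not been noticed.

Our method has two main precedents. For martingales with controlled variance, anomalous powers of $h$ were found in [11], and Armstrong and Zeitouni [12] analyzed them by comparison with slightly bent self-similar solutions. We borrow that device, including the addition of a heavy-tailed term. The exponents $3/2$ and $1/3$, and corridors of width $t^{1/3}$, are familiar from branching Brownian motion and branching random walks [13, 14, 15]. The new step is to show that the boundary between two phases acts as an absorbing barrier, and that no policy can gain more than these barriers provide.

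## 2 Background and Notation

The state and action spaces are finite. Taking action $a$ in state $s$ produces a bounded random cost $G$ and a next state $S'$, whose joint law depends only on $(s,a)$. We write $E_{s,a}$ for the corresponding expectation and $J^h$ for the total cost of $h$ steps from a fixed start state. A *policy* $\mu$ may randomize and may use the whole history, including costs. A *rule* $d$ is a stationary deterministic policy. We assume that the MDP is *ergodic*, meaning that every rule induces an irreducible chain.

With $\beta=1/\theta$ in the notation of [1], the Chernoff functional is
$$C^\delta_\mu[J^h]=\inf_{\beta>0}\beta^{-1}\big(\log E_\mu e^{\beta J^h}-\log\delta\big).$$
Fix a cost threshold $x$ per step and put $X=G-x$. We compare the best failure probability with the best Chernoff bound on it:
$$p_h(y)=\min_\mu P_\mu(J^h\ge hx+y),\qquad B_h(y)=\inf_{\mu,\ \beta>0}E_\mu\, e^{\beta(J^h-hx-y)}.$$
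We call $y$ the *slack*.

For a rule $d$, let $\Lambda_d(\beta)$ be the logarithm of the Perron root of the matrix
$$M_d(\beta)_{ss'}=E_{s,d(s)}\big[e^{\beta X}\mathbf 1\{S'=s'\}\big].$$
We use the standard facts that $\Lambda_d$ is analytic and convex, that $\Lambda_d(0)=0$, and that its first two derivatives at zero are the stationary mean and the asymptotic variance of $X$ [16, 17].

Let $\Lambda=\min_d\Lambda_d$, which need not be convex. We assume that $x$ lies strictly between the optimal average cost and the minimax average cost, in the following sense:
$$\Lambda(\beta)<0\ \text{ for some }\beta>0,\qquad \Lambda(\beta^*)>0\ \text{ for some }\beta^*>0 .$$
Since $\Lambda(\beta)/\beta$ is non-decreasing, the minimum $-I:=\min_{\beta\ge0}\Lambda(\beta)<0$ is attained only inside $(0,\beta^*)$.

A *phase* is a rule with $\min_{\beta\ge0}\Lambda_d(\beta)=-I$. Its minimizer is unique, and we call it the *tilt* of the phase. The distinct tilts
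$$\beta_1<\dots<\beta_m$$
are the global minimizers of $\Lambda$. Put $\Delta_i=\beta_{i+1}-\beta_i$, and let $\sigma_i^2$ be the largest value of $\Lambda_d''(\beta_i)$ among phases with tilt $\beta_i$. Lemma 1 below shows that $\sigma_i>0$.

The threshold is *regular* if phases with the same tilt have the same second derivative there. This holds, for example, when each tilt has one phase.

We write $\asymp$ for equality up to constant factors when $h$ is large. Constants may depend on the MDP and on $x$.

## 3 The Gap Between the Bound and the Best Policy

Let $\alpha$ minimize
$$\sum_{i=1}^{m-1}\frac{(\alpha_{i+1}-\alpha_i)^2}{2\Delta_i}-\pi\sqrt6\sum_{i=2}^{m-1}\sigma_i\sqrt{\alpha_i}\qquad\text{over }\alpha\in[0,\infty)^m,\quad \alpha_1=\alpha_m=0. \tag{1}$$
The objective is coercive and strictly convex, so the minimizer exists and is unique. The square roots force $\alpha_i>0$ for $1<i<m$. With $\lambda_i=(\alpha_i-\alpha_{i+1})/\Delta_i$, stationarity reads
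$$\lambda_i>\lambda_{i-1},\qquad \alpha_i(\lambda_i-\lambda_{i-1})^2=\tfrac32\pi^2\sigma_i^2\qquad(1<i<m). \tag{2}$$
Thus $\kappa:=\max_i\alpha_i$ is positive exactly when $m\ge3$. For $m=3$,
$$\kappa^3=\frac{3\pi^2\sigma_2^2}{2}\Big(\frac{\Delta_1\Delta_2}{\Delta_1+\Delta_2}\Big)^2. \tag{3}$$

The following is our main result. It is proved in Section 4 and the appendix.

**Theorem 1.** *Under the assumptions of Section 2 the following hold, the first three uniformly for $|y|\le\sqrt h$.*

*(i) $B_h(y)\asymp\exp(-hI-\max_i\beta_iy)$.*

*(ii) If $m=1$ and $x$ is regular, then $p_h(y)\asymp h^{-1/2}B_h(y)$.*

*(iii) If $m=2$ and $x$ is regular, then $p_h(y)\asymp(1+|y|)\,h^{-3/2}B_h(y)$.*

*(iv) For every $m$ and every real $\lambda$, whether or not $x$ is regular,*
$$\log p_h(\lambda h^{1/3})=-hI-\Big(\max_i(\alpha_i+\beta_i\lambda)+o(1)\Big)h^{1/3}.$$
*In particular, $p_h(0)=B_h(0)\exp\big(-(\kappa+o(1))h^{1/3}\big)$.*

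The policies attaining these rates are simple. Away from bounded neighborhoods of the switching curves, they play a phase with tilt $\beta_i$ when the remaining slack lies between $\lambda_{i-1}t^{1/3}$ and $\lambda_it^{1/3}$. Here $t$ is the time left, and the two outer intervals are unbounded.

Informally, the paths responsible for failure make the slack behave like a driftless random walk. Each switch of phase multiplies the likelihood of such a path by a factor below one, so a switching curve resembles an absorbing barrier. Two phases provide one barrier, and returning to a barrier without crossing it has probability of order $h^{-3/2}$. Three phases provide a corridor. Remaining in a corridor of width $W$ has probability about $e^{-ch/W^2}$, while leaving it and returning after it has closed costs about $e^{-c'W}$. These balance at $W\asymp h^{1/3}$.

The theorem also gives the exact order of the gap between the Chernoff and percentile objectives.

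**Corollary 1.** *Let $\delta=e^{-hI}$, $C_h=\inf_\mu C_\mu^\delta[J^h]$ and $Q_h=\inf_\mu\inf\{c:P_\mu(J^h\ge c)\le\delta\}$. Then $C_h=hx+O(1)$, and*
$$C_h-Q_h=\begin{cases}\beta_1^{-1}\cdot\tfrac12\log h+O(1)&\text{if }m=1\text{ and }x\text{ is regular},\\[2pt] \beta_1^{-1}\big(\tfrac32\log h-\log\log h\big)+O(1)&\text{if }m=2\text{ and }x\text{ is regular},\\[2pt] \big(\max_i\alpha_i/\beta_i+o(1)\big)h^{1/3}&\text{if }m\ge3.\end{cases}$$

*Proof.* We have $C_h<hx+y$ exactly when $B_h(y)<\delta$, so (i) gives the first claim. Also $Q_h-hx=\inf\{y:p_h(y)\le\delta\}$, and $p_h$ is non-increasing. Parts (ii)–(iv) locate this crossing. ∎

Apply these results to the MDP that allows only one given phase. They show that every phase has Chernoff functional within $O(1)$ of $C_h$, and that it exceeds $hx$ with probability of order $h^{-1/2}e^{-hI}$. In case (ii), a stationary exponential utility policy is therefore percentile-optimal up to an additive constant, even against history-dependent policies. In the other two cases of the corollary, its loss is unbounded.

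As a function of $x$, the rate $I$ is convex, with left and right derivatives $\beta_1$ and $\beta_m$. Hence $m\ge2$ precisely at its kinks, which are the risk levels where the optimal exponential utility parameter jumps.

## 4 Bounding the Optimal Failure Probability

Let $U_t(s,y)=e^{tI}\min_\mu P_{s,\mu}(J^t\ge tx+y)$. Adding the slack to the state gives the usual recursion [18]:
$$U_0=\mathbf 1\{y\le0\},\qquad U_t=TU_{t-1},\qquad (TF)(s,y):=e^{I}\min_aE_{s,a}F(S',y-X).$$
The operator $T$ is monotone and positively homogeneous, and it commutes with translations in $y$. We bound $U_t$ by joining approximate solutions of $m$ heat equations.

The next lemma is proved in Appendix A. Its first part is the classical equation of Howard and Matheson [19].

**Lemma 1.** *(a) There are positive vectors $v_\beta$, continuous in $\beta\ge0$ and with $v_0=1$, such that*
$$\min_aE_{s,a}\big[e^{\beta X}v_\beta(S')\big]=e^{\Lambda(\beta)}v_\beta(s). \tag{4}$$

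*(b) Fix $i$, and call $(s,a)$ tight if $a$ attains the minimum in (4) at $\beta_i$. For a tight pair define the expectation $\tilde E[\,\cdot\,]=e^IE_{s,a}[e^{\beta_iX}v_{\beta_i}(S')\,\cdot\,]/v_{\beta_i}(s)$. There are functions $\psi_i,\chi_i$ on states and a phase $d_i$, made of tight actions, such that $\xi=X+\psi_i(S')-\psi_i(s)$ satisfies*
$$\tilde E\,\xi=0,\qquad \varsigma(s,a):=\tilde E\big[\xi^2+\chi_i(S')-\chi_i(s)\big]\le\sigma_i^2$$
*for every tight pair. Equality holds when $a=d_i(s)$, and for all tight pairs when $x$ is regular.*

*(c) Every phase has $\Lambda_d''>0$ at its tilt.*

Put $b=1+\sup|X|+2\max_{i,s}|\psi_i(s)|$. Let $V$ be the largest ratio between any two of the numbers $v_\beta(s)$ with $\beta\in[0,\beta^*]$. For a smooth function $w(t,y)$, set $N(t,y)=[t-1,t]\times[y-b,y+b]$ and
$$H_iw=w_t-\tfrac12\sigma_i^2w_{yy},\qquad Rw(t,y)=\sup_{N(t,y)}\big(|w_{yyy}|+|w_{ty}|+|w_{tt}|+|w_{tyy}|\big).$$

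**Definition 1.** A *lower* or *upper profile* for tilt $i$ is a smooth function $w$ with *edges* $y^-(t)<y^+(t)$, possibly infinite, such that $y^+-y^-\to\infty$ and the conditions below hold. Write
$$D_K=\{(t,y):t\ge K,\ y^-(t)+K\le y\le y^+(t)-K\}.$$

* **(P1)** For large $K$, $w>0$ on $D_K$. As $K\to\infty$, we have $w(t',y')/w(t,y)\to1$ and $w_{yy}(t',y')/w(t,y)\to0$, uniformly over $(t,y)\in D_K$ and $(t',y')\in N(t,y)$.
* **(P2)** For large $K$, $H_iw$ is negative (lower) or positive (upper) on $D_K$, and $\sup_{D_K}Rw/|H_iw|\to0$. If $x$ is not regular, a lower profile also has $w_{yy}\le0$ on $D_K$.
* **(P3)** Each finite edge has a *slope* $c^\pm(t)>0$. As $t\to\infty$, we have $y^\pm(t)-y^\pm(t-1)\to0$ and $c^\pm(t)/c^\pm(t-1)\to1$. At the point $(t,y^\pm(t)\mp u)$, we have $w/c^\pm\to u$ and $w_{yy}/c^\pm\to0$, locally uniformly in $u$.

A *chain* consists of profiles $w_1,\dots,w_m$, one for each tilt, that are all lower or all upper. Consecutive profiles must share an edge $y_i:=y_i^+=y_{i+1}^-$, at which
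$$\frac{c_i^+\,e^{-\beta_iy_i}}{c_{i+1}^-\,e^{-\beta_{i+1}y_i}}\quad\text{converges to a positive limit as }t\to\infty. \tag{5}$$
The outer edges $y_1^-$ and $y_m^+$ are finite in a lower chain and infinite in an upper chain.

**Theorem 2.** *For a lower chain there are $K,c>0$ such that, for every $i$,*
$$p_h(y)\ge c\,e^{-hI-\beta_iy}\,w_i(h,y)\qquad\text{for }(h,y)\in D_K(w_i).$$
*For an upper chain the reverse inequality holds with some constant, and it is achieved by a policy that switches among $d_1,\dots,d_m$.*

*Proof.* **Step 1: a single profile.** For $w=w_i$ define
$$\Phi^i_t(s,y)=e^{-\beta_iy}\,v_{\beta_i}(s)\,\big(w+\tfrac12\chi_i(s)w_{yy}\big)(t,y-\psi_i(s)).$$
A transition moves $z=y-\psi_i(s)$ to $z-\xi$. For a tight pair, Taylor's formula at $(t,z)$ and Lemma 1(b) give
$$\frac{e^IE_{s,a}\Phi^i_{t-1}(S',y-X)-\Phi^i_t(s,y)}{e^{-\beta_iy}v_{\beta_i}(s)}=-H_iw+\tfrac12\big(\varsigma(s,a)-\sigma_i^2\big)w_{yy}+O(Rw).$$
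The middle term vanishes when $a=d_i(s)$, and it is non-negative for a lower profile.

A pair that is not tight exceeds the minimum in (4) by a fixed factor greater than one. By (P1), such a pair has $e^IE_{s,a}\Phi^i_{t-1}\ge\Phi^i_t$ on $D_K$ once $K$ is large. Using (P2), we can therefore fix $K\ge2b$ so that, on $D_K$,
$$T\Phi^i_{t-1}\ge\Phi^i_t\quad\text{(lower)},\qquad e^IE_{s,d_i(s)}\Phi^i_{t-1}(S',y-X)\le\Phi^i_t(s,y)\quad\text{(upper)}. \tag{6}$$
By (P1) we may also assume that $\Phi^i>0$ on $D_K$, and that $w_1(t,y-1)\ge e^{-\beta_1}w_1(t,y)$ on $D_K(w_1)$. The same $K$ works after a profile is translated in $y$ or multiplied by a positive constant.

**Step 2: upper chains.** Choose $K'>0$ with $e^{\Delta_iK'}\ge3V$ for all $i$, and let $L=K+3(K'+2b)$. Translate $w_i$ to the left by $2iL$. The right edge of $w_i$ and the left edge of $w_{i+1}$ are now $\ell_i+L$ and $\ell_i-L$ for some curve $\ell_i(t)$. By (5), we can rescale the profiles one after another so that
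$$c_i^+e^{-\beta_i\ell_i}\sim c_{i+1}^-e^{-\beta_{i+1}\ell_i}. \tag{7}$$
Assign to $\Phi^i_t$ the domain $[\ell_{i-1}-K',\ell_i+K']$, with $\ell_0=-\infty$ and $\ell_m=\infty$. Inequality (6) holds on this domain. Let $F_t(s,y)$ be the minimum of those $\Phi^i_t(s,y)$ whose domain contains $y$.

At $y=\ell_i+u$ with $|u|\le K'+b$, (P3) and (7) give
$$\frac{\Phi^{i+1}_t}{\Phi^i_t}=e^{-\Delta_iu}\cdot\frac{v_{\beta_{i+1}}(s)}{v_{\beta_i}(s)}\cdot\frac{L+u-\psi_{i+1}(s)+o(1)}{L-u+\psi_i(s)+o(1)}.$$
For large $t$ the last factor lies in $[1/2,2]$. The ratio is then below one for $u\in[K',K'+b]$ and above one for $-u\in[K',K'+b]$. Hence $F_t\le\Phi^i_t$ at every point within distance $b$ of the domain of $\Phi_t^i$.

Since the curves eventually move by less than one per step, a transition from the domain at time $t$ ends within distance $b$ of the domain at time $t-1$. Play $d_i$, where $i$ attains the minimum defining $F_t$. By (6), this gives $e^IE\,F_{t-1}\le F_t$ for all $t$ beyond some $t_0$.

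The last requirement on $K$ in Step 1 keeps $\Phi^1_{t_0}$ bounded away from zero as $y\to-\infty$. Thus $U_0\le CF_{t_0}$ for some $C$, and induction gives
$$U_h\le CF_{t_0+h}. \tag{8}$$
The same induction bounds the failure probability of the switching policy.

**Step 3: bridges.** A lower bound must hold for every action, so we need a function that passes gradually from one tilt to the next. Let $[\beta,\beta']\subseteq[0,\beta^*]$ contain no tilt. Define $\varphi(y)=\beta y$ for $y\le-L$ and $\varphi(y)=\beta'y$ for $y\ge L$, with $\varphi'$ interpolating linearly in between. The *bridge* for this interval is
$$\Gamma(s,y)=e^{-\varphi(y)}v_{\varphi'(y)}(s).$$
Write $\Gamma^\rho(s,y)=\Gamma(s,y+\rho)$. We claim that for each sufficiently large $L$ there is $c>0$ with
$$T\Gamma^\rho\ge(1+c)\Gamma\qquad\text{whenever }|\rho|\le c. \tag{9}$$
Put $\gamma=\varphi'(y)$. By continuity of $v_\beta$,
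$$\Gamma^\rho(S',y-X)=(1+o(1))\,e^{-\varphi(y)}e^{\gamma X}v_\gamma(S')$$
uniformly as $L\to\infty$ and $\rho\to0$. Equation (4) then gives $T\Gamma^\rho/\Gamma=(1+o(1))e^{I+\Lambda(\gamma)}$. The function $I+\Lambda$ has a positive minimum on $[\beta,\beta']$, which proves (9).

If $\beta'=\beta^*$, then (9) also holds for the truncation $(\Gamma-\varepsilon)_+$, with a smaller $c$, for all small $\varepsilon>0$. To see this, note that
$$T(\Gamma^\rho-\varepsilon)_+\ge(T\Gamma^\rho-e^I\varepsilon)_+.$$
For $y\le L+b$, the function $\Gamma$ is bounded away from zero, so a small $\varepsilon$ uses up at most half of the margin in (9). For $y>L+b$ and small $\rho$, we have $T\Gamma^\rho=e^{I+\Lambda(\beta^*)-\beta^*\rho}\,\Gamma\ge e^I\Gamma$. The right side above is then at least $e^I(\Gamma-\varepsilon)_+$.

**Step 4: lower chains.** Set $M=4KV$ and now take $K'=6MV$. Choose $0<\eta\le1/(2K')$ so small that the intervals
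$$[0,\beta_1-\eta],\quad[\beta_1+\eta,\beta_2-\eta],\quad\dots,\quad[\beta_m+\eta,\beta^*]$$
are non-empty. Then choose $L$ so that their bridges $\Gamma_0,\dots,\Gamma_m$ satisfy (9). Truncate $\Gamma_m$, with $\varepsilon$ so small that it loses at most a factor of two on $y\le L$.

Translate $w_i$ to the right by $2iL$, so that its edges become $\ell_{i-1}+L$ and $\ell_i-L$ for some curves $\ell_0,\dots,\ell_m$. Rescale so that (7) holds for $1\le i<m$. Put $A_i=c_i^+e^{-\beta_i\ell_i}$ for $i\ge1$ and $A_0=c_1^-e^{-\beta_1\ell_0}$, and define
$$\Psi^i_t(s,y)=Me^{-\eta L}A_i(t)\,\Gamma_i(s,y-\ell_i(t)).$$
By (P3) and (9), $T\Psi^i_{t-1}\ge\Psi^i_t$ for large $t$.

Assign to $\Phi_t^i$ the domain $[\ell_{i-1}+L+K,\ \ell_i-L-K]$. Assign to $\Psi_t^i$ the domain $[\ell_i-L-K',\ \ell_i+L+K']$, extended to $-\infty$ for $i=0$ and to $+\infty$ for $i=m$. Let $F_t(s,y)$ be the maximum of those functions whose domain contains $y$.

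Consider a point at bounded distance $u\ge0$ inside a profile adjacent to bridge $i$. This means either $y=\ell_i-L-u$ and $j=i$, or $y=\ell_i+L+u$ and $j=i+1$. The bridge is a pure exponential there. Before truncation, (P3) gives
$$\frac{\Phi^j_t}{\Psi^i_t}=\frac{\big(u\pm\psi_j(s)+o(1)\big)e^{-\eta u}}{M}\cdot\frac{v_{\beta_j}(s)}{v_{\beta_j\pm\eta}(s)},$$
with upper signs for $j=i$. For large $t$ this ratio has the following bounds.

* For $u\in[K-b,K]$, just outside the domain of $\Phi^j$, it is at most $2KV/M=1/2$.
* For $u\in[K',K'+b]$, just outside the domain of $\Psi^i$, it is at least $K'/(2eMV)>1$.

Truncation multiplies the ratio by a number in $[1,2]$, so in each range the function whose domain contains the point is still the larger one. Hence $F_t$ dominates each $\Phi^j_t$ and each $\Psi^i_t$ within distance $b$ of its domain. Together with the one-step inequalities for these functions, this gives $TF_{t-1}\ge F_t$ for all $t$ beyond some $t_0$.

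The function $F_{t_0}$ is bounded, because $\Gamma_0$ is constant far to the left. It vanishes for $y$ beyond some $y_0$, because $\Gamma_m$ is truncated. Thus $F_{t_0}(s,y+y_0)\le CU_0(s,y)$, and induction gives
$$F_{t_0+h}(s,y+y_0)\le CU_h(s,y). \tag{10}$$

**Step 5.** On the domain of $\Phi^i$ we have $F\le\Phi^i$ in Step 2 and $F\ge\Phi^i$ in Step 4. All the shifts in $t$ and $y$ introduced above are bounded. After enlarging $K$, (P1) shows that these shifts and the term $\chi_iw_{yy}$ change $w_i$ on $D_K$ by at most a constant factor. The theorem follows from (8) and (10). ∎

## 5 Examples

### 5.1 Two and three stakes

Return to the gambler, with stakes $k_1>\dots>k_m>0$. There is one state. Stake $k$ costs $-k$ with probability $q\in(1/2,1)$ and $+k$ otherwise, and $x=0$. Then
$$\Lambda_k(\beta)=\log\big(qe^{-\beta k}+(1-q)e^{\beta k}\big).$$
All these functions have the same minimum, $\log(2\sqrt{q(1-q)})$, so every stake is a phase. With $\vartheta=\frac12\log\frac q{1-q}$, we have $\beta_i=\vartheta/k_i$ and $\sigma_i=k_i$. The threshold is regular, and Theorem 1 gives the claims made in the introduction.

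With two stakes, the policy bets high when behind and low when ahead. With stakes $3,2,1$, equation (3) gives
$$p_h(0)=\big(2\sqrt{q(1-q)}\big)^h\,e^{-(\kappa+o(1))h^{1/3}},\qquad\kappa=\Big(\frac{3\pi^2\vartheta^2}{32}\Big)^{1/3}.$$
The middle stake is used while the winnings lie between about $-6\kappa t^{1/3}/\vartheta$ and $2\kappa t^{1/3}/\vartheta$. These ties require no tuning, since rescaling a cost rescales its tilt and leaves its rate at $x=0$ unchanged.

### 5.2 Many stakes

Take $m\ge3$ stakes ranging from 1 to 3, with equally spaced reciprocals, so that $\Delta_i=\Delta\asymp1/m$. By (2), $2\alpha_i-\alpha_{i-1}-\alpha_{i+1}\ge c\Delta\kappa^{-1/2}$ for an absolute constant $c>0$. Comparison with a parabola gives
$$\alpha_i\ge\tfrac12c\Delta\kappa^{-1/2}(i-1)(m-i).$$
Taking $i$ near $m/2$ shows that $\kappa=\Omega(m^{2/3})$. Therefore, if all stakes in $[1,3]$ are allowed, $h^{-1/3}\log(p_h(0)/B_h(0))\to-\infty$. The finiteness of the action space in Theorem 1 is necessary.

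## 6 Conclusion

We determined how far an optimal adaptive policy can go below the optimal Chernoff bound in an ergodic MDP. One tilt gives the classical factor $h^{-1/2}$, two give $h^{-3/2}$, and three or more give a stretched exponential whose constant is computed from (1). In each case it suffices to switch between policies that exponential utility optimization already produces.

The results concern a fixed MDP and risk levels exponentially small in the horizon. When $m\le2$ and the threshold is not regular, we have shown that the factor is $\exp(-o(h^{1/3}))$, but we have not determined its exact order. The anomalous exponents of [11, 12] are likely to appear there.

## Appendix A: Proof of Lemma 1

(a) Take a rule $d$ with $\Lambda_d(\beta)=\Lambda(\beta)$, and let $v$ be its Perron vector, normalized to equal one at the start state. If (4) failed for $v$, changing one action would give a rule $d'$ with $M_{d'}v\le e^{\Lambda(\beta)}v$, strictly in one coordinate. Multiplying by the positive left Perron vector of $M_{d'}$ would give $\Lambda_{d'}(\beta)<\Lambda(\beta)$, a contradiction.

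Any other minimizing rule $d'$ has $M_{d'}v\ge e^{\Lambda(\beta)}v$ by (4), and the same multiplication forces equality. So $v_\beta:=v$ does not depend on the choice of $d$. Moreover, the minimizing rules are exactly those whose actions attain the minimum in (4). The finitely many closed sets $\{\Lambda_d=\Lambda\}$ cover $[0,\infty)$, and $v_\beta$ is continuous on each of them. Hence it is continuous.

(b) The phases with tilt $\beta_i$ are the rules made of tight actions. Under $\tilde E$, such a rule $d$ induces an irreducible chain whose log Perron root is $\Lambda_d(\beta_i+\cdot)+I$. So $X$ has stationary mean $\Lambda_d'(\beta_i)=0$ and asymptotic variance $\Lambda_d''(\beta_i)$.

Let $d_i$ attain $\sigma_i^2$, and let $\psi_i$ solve its Poisson equation $\tilde E\xi=0$. The $\xi$ are then martingale differences, so $\xi^2$ has stationary mean $\sigma_i^2$. We can therefore solve a second Poisson equation, $\varsigma(s,d_i(s))=\sigma_i^2$, for $\chi_i$.

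Now change $d_i$ at a single state $s$ to a tight action $a$. Call the new phase $d$, and let $\nu>0$ be its stationary probability of $s$ under $\tilde E$. The stationary mean of $X$ is $\nu\,\tilde E_{s,a}\xi$, so $\tilde E_{s,a}\xi=0$. Taking the stationary mean of $\xi^2$ then gives
$$\Lambda_d''(\beta_i)-\sigma_i^2=\nu\big(\varsigma(s,a)-\sigma_i^2\big).$$
The left side is non-positive, and it is zero when $x$ is regular.

(c) If a phase had $\Lambda_d''(\beta_i)=0$, then $\xi=0$ almost surely under $d$, since the tilted and original laws are equivalent. The partial sums of $X$ would be bounded, so $\Lambda_d\equiv0$. This contradicts $I>0$. ∎

## Appendix B: Proof of Theorem 1

### B.1 Part (i)

Iterating (4) shows that, for $\beta\le\beta^*$, the quantity $\min_\mu E_\mu e^{\beta(J^h-hx)}$ is within a factor $V$ of $e^{h\Lambda(\beta)}$. For large $h$, every policy therefore has $E_\mu e^{\beta^*(J^h-hx-y)}\ge1$. By Jensen's inequality the same holds for all $\beta\ge\beta^*$, so these values of $\beta$ can be ignored.

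By Lemma 1(c), there is $c>0$ such that $\Lambda(\beta)+I\ge c\min_i(\beta-\beta_i)^2$ on $[0,\beta^*]$. Consequently
$$-\max_i\beta_iy-\frac{y^2}{4ch}\ \le\ \min_{0\le\beta\le\beta^*}\big(h(\Lambda(\beta)+I)-\beta y\big)\ \le\ -\max_i\beta_iy,$$
which proves (i).

### B.2 Part (iv)

Given a real number $\bar\alpha$ and an interval $(\lambda^-,\lambda^+)$ of length $r$, put
$$g(\lambda)=\frac r\pi\sin\frac{\pi(\lambda-\lambda^-)}r,\qquad n(t,y)=t^{1/3}g(yt^{-1/3}),\qquad w=e^{-\bar\alpha t^{1/3}}n .$$
If the interval is a half-line, let $g$ be the signed distance to its endpoint, positive inside, and read $1/r=0$.

The edges are $\lambda^\pm t^{1/3}$, and (P3) holds with slope $e^{-\bar\alpha t^{1/3}}$ at each finite edge. On $D_K$ we have $n\ge2K/\pi$, and differentiation gives
$$n_y=O(1),\qquad n_{yy}=-\frac{\pi^2}{r^2}t^{-2/3}n,\qquad n_t,\ n_{ty},\ n_{tt},\ n_{yyy},\ n_{tyy}=O(t^{-2/3}).$$
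These estimates imply (P1) and $w_{yy}\le0$. They also give
$$\frac{H_iw}{w}=t^{-2/3}\Big(\frac{\pi^2\sigma_i^2}{2r^2}-\frac{\bar\alpha}3+O(1/K)\Big),\qquad \frac{Rw}{w}=O\big(t^{-2/3}/K+t^{-4/3}\big).$$
So $w$ is a lower profile if $\bar\alpha>3\pi^2\sigma_i^2/(2r^2)$, and an upper profile if the strict inequality is reversed.

Fix $\varepsilon>0$, and use the interval $(\lambda_{i-1},\lambda_i)$ for tilt $i$. By (2) we obtain the following two chains.

* Taking $\bar\alpha=\alpha_i+\varepsilon$, with $-\lambda_0$ and $\lambda_m$ finite and sufficiently large, gives a lower chain.
* Taking $\bar\alpha=\alpha_i-\varepsilon$, with $\lambda_0=-\infty$ and $\lambda_m=\infty$, gives an upper chain when $m\ge2$.

In both, the ratio in (5) equals one, because $\alpha_i+\beta_i\lambda_i=\alpha_{i+1}+\beta_{i+1}\lambda_i$. For $m=1$ the required upper bound is simply $p_h\le B_h$.

Let $\lambda\in(\lambda_{i-1},\lambda_i)$. For large $h$ the point $(h,\lambda h^{1/3})$ lies in $D_K(w_i)$. Theorem 2, followed by $\varepsilon\to0$, gives
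$$h^{-1/3}\big(\log p_h(\lambda h^{1/3})+hI\big)\to-(\alpha_i+\beta_i\lambda).$$
The crossing points $\lambda_j$ of consecutive lines are increasing, so this $i$ attains $\max_j(\alpha_j+\beta_j\lambda)$. The remaining values $\lambda=\lambda_j$ follow from monotonicity of $p_h$.

### B.3 Parts (ii) and (iii)

Let $m\in\{1,2\}$ and let $x$ be regular. We construct the profiles for tilt $i=m$. When $m=2$ their left edge is $0$, and the profiles for tilt 1 are their mirror images with $\sigma_1$ in place of $\sigma_2$. Put
$$\tau=\sigma_i^2t,\qquad\zeta=y/\sqrt\tau,\qquad w^0=\tau^{-m/2}\zeta^{m-1}e^{-\zeta^2/2},\qquad P=\zeta^2-\zeta-20,$$
$$w^\pm=w^0\,(1\pm\tau^{-1/4}P),\qquad f=\tau^{-3}(1+\zeta^2)^{-4}.$$
We show that $w^-$ is a lower profile and $w^++f$ is an upper profile.

*The differential inequality.* Since $H_iw^0=0$,
$$H_iw^\pm=\pm\sigma_i^2\tau^{-5/4}w^0\Big(-\frac P4+\frac{\zeta P'}2-\frac{P''}2-(m-1)\frac{P'}\zeta\Big).$$
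The bracket equals
$$\tfrac34\zeta^2-\tfrac14\zeta+6-2m+\frac{m-1}\zeta\ \ge\ \tfrac12\zeta^2+1+\frac{m-1}\zeta.$$
Hence, for all $\zeta$ when $m=1$ and for $\zeta>0$ when $m=2$,
$$\pm H_iw^\pm\ge c\,\tau^{-m/2-5/4}(1+|\zeta|)^{m+1}e^{-\zeta^2/2}. \tag{11}$$

Each term of $w^\pm$ is a power of $\tau$ times a polynomial in $\zeta$ times $e^{-\zeta^2/2}$. A $y$-derivative contributes $\tau^{-1/2}$ and raises the degree by one. A $t$-derivative contributes $\tau^{-1}$ and raises it by two. In the *central range* $|\zeta|\le3\tau^{1/8}$ this gives
$$Rw^\pm=O\big(\tau^{-m/2-3/2}(1+|\zeta|)^{m+2}e^{-\zeta^2/2}\big)=O(\tau^{-1/8})\,|H_iw^\pm|. \tag{12}$$

*The lower profile.* Let $z_\pm=\sqrt\tau\big(\tfrac12\pm\sqrt{\tau^{1/4}+81/4}\big)$. Then
$$w^-=\tau^{-m-3/4}e^{-\zeta^2/2}\cdot y^{m-1}(z_+-y)(y-z_-).$$
The edges are $z_-$ and $z_+$ when $m=1$, and $0$ and $z_+$ when $m=2$. For large $t$ they lie in the central range and move at speed $O(\tau^{-3/8})$.

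In the central range, the logarithm of the first factor has $t$-derivative $O(\tau^{-3/4})$, $y$-derivative $O(\tau^{-3/8})$ and second $y$-derivative $-1/\tau$. Each linear factor is at least $K$ on $D_K$. At an edge exactly one linear factor vanishes, and the others tend to infinity. These facts give (P1) and (P3), and (P2) follows from (11) and (12).

*The upper profile.* The only finite edge is $0$, when $m=2$. Direct differentiation gives
$$H_if=\sigma_i^2\,\frac f\tau\Big(1+O\big((1+\zeta^2)^{-1}\big)\Big),\qquad Rf=O(\tau^{-3/2}f).$$
Choose $\zeta_0$ so that $H_if\ge\sigma_i^2f/(2\tau)$ for $|\zeta|\ge\zeta_0$. We check (P2) for $w^++f$ in three ranges.

* For $|\zeta|\le\zeta_0$, both $H_if$ and $Rf$ are $O(\tau^{-4})$. This is negligible against (11), and (12) applies.
* For $\zeta_0\le|\zeta|\le3\tau^{1/8}$, each summand has $H_i>0$ and $R=o(H_i)$.
* For $|\zeta|\ge3\tau^{1/8}$, the Gaussian factor makes $w^+$ and all the relevant derivatives $o(f/\tau)$, so $f$ dominates.

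The function $f$ satisfies (P1) everywhere. The function $w^+$ satisfies it in the central range, where $1+\tau^{-1/4}P\ge1/2$ for large $\tau$, and is negligible outside that range. So their sum satisfies (P1). When $m=2$, (P3) holds at $0$ with slope $\tau^{-3/2}$, as it does for $w^-$.

*Conclusion.* When $m=2$, the ratio in (5) equals $(\sigma_2/\sigma_1)^3$. So for both values of $m$ we have a lower and an upper chain. For $(h,y)\in D_K$ with $|y|\le\sqrt h$, the profiles are of order $h^{-1/2}$ when $m=1$, and of order $|y|h^{-3/2}$ when $m=2$.

Theorem 2 and part (i) now give (ii). They also give (iii) for $|y|\ge K$, since $\max_i\beta_iy$ equals $\beta_1y$ for $y<0$ and $\beta_2y$ for $y>0$. For $|y|<K$, part (iii) follows from $p_h(K)\le p_h(y)\le p_h(-K)$. ∎
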